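# Consistent Estimation of Structural Distribution in Poisson Regression with More Parameters than Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse counts in $n$ cells whose expected frequencies follow a log-linear model, or another Poisson regression model with a regular monotone link. The design is known but arbitrary, and there are $D$ unknown parameters. We ask whether the structural distribution can be estimated from $N=o(D)$ observations. It can, provided that the normalized expected frequencies and their linear predictors have mean squares bounded by a known constant. It suffices that $N\to\infty$ and $D=O(N\log^*N)$, where $\log^*$ is the iterated logarithm, however small the sparsity rate $\tau=N/n$ is. For bounded frequencies and the identity link, consistency uniformly over all designs is possible if and only if $D\le N^{1+o(1)}$. For log-bilinear models it can fail already when $D=O(N)$.

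*Keywords*: structural distribution, log-linear model, sparsity rate, bias reduction, analytic semigroup, consistency.

## 1. Introduction

Let the cell counts $\mathbf y=(y_1,\dots,y_n)$ be independent, with

$$y_j\sim Poisson(\tau\lambda_j),\quad j=1,\dots,n. \tag{1}$$

The sparsity rate $\tau=\tau(n)$ is known, and $N:=\tau n$ plays the role of the number of observations. The object of interest is the *empirical structural distribution*

$$G_n:=\frac1n\sum_{j=1}^n\delta_{\lambda_j}, \tag{2}$$

or its weak limit $G$, the *structural distribution* (Khmaladze 1988; Klaassen and Mnatsakanov 2000; van Es, Klaassen, and Mnatsakanov 2003).

**Auxiliary information.** Radavičius (2020) observed that nonparametric maximum likelihood generally fails when $\tau$ decays like a power of $n$. He restored consistency by dividing the cells into known groups and fitting a parametric model in each. His assumption (P4) requires the fitted parameters to be consistent on average. In his Poisson regression example this allows $o(N)$ groups, and in his negative binomial example $o(\tau N)$ groups.

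However, the structural distribution does not record which cell has which frequency. So we ask: *can a regression model supply the missing information even when it has too many parameters to be fitted?*

**Models with many parameters.** For the saturated model, $D=n$, the answer is known. Paninski (2004) showed that entropy can be estimated from $o(n)$ observations. The critical sample size for entropy and for the sorted probabilities is $n/\log n$ (Valiant and Valiant 2017; Wu and Yang 2016; Han, Jiao, and Weissman 2018). These methods rely on each parameter having its own count.

In generalized linear models, the signal strength can be estimated when $D$ is proportional to $N$, and sometimes when it is larger (Kong and Valiant 2018; Sur and Candès 2019; Chen, Liu, and Mukherjee 2024). For nonlinear links, these results assume Gaussian covariates, or conditions that make the linear predictor asymptotically Gaussian. Its distribution is then determined by one or two numbers.

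For general exponential families, bias reduction gives an error of order $N^{-1/2}+(D/N)^{s/2}$ for functionals of smoothness $s$, under regularity conditions (Koltchinskii and Li 2023). This bound vanishes only if $D=o(N)$, and it cannot be improved over the class of all smooth functionals.

We show that the structural distribution can be estimated with $D/N\to\infty$ for *every* design, under two moment bounds. We assume neither sparsity of the parameter, nor bounded leverages, nor any particular form of $G$. The main tool is Lemma 3: with only twice the data, a nonlinear function of an expectation can be estimated with the bias bound that any prescribed number of independent samples would give.

Section 2 contains the results and examples, and Section 3 the proofs.

## 2. Structural distribution in regression models

We use the hierarchical scheme of Radavičius (2020): (1) holds conditionally on $\lambda$, and the components $\lambda_j\sim Q_j$ are independent. Put

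$$g_j:=\mathbb E\lambda_j,\qquad G_n:=\frac1n\sum_{j=1}^nQ_j,\qquad H_n:=\frac1n\sum_{j=1}^n\delta_{g_j},\qquad \rho_n:=\frac1n\sum_{j=1}^n\operatorname{Var}\lambda_j .$$

The main case is that of non-random $\lambda$, where $\rho_n=0$ and both $G_n$ and $H_n$ equal (2).

We write $\Pi$ for the Lévy–Prokhorov metric and $\exp_k$ for the $k$-fold iterate of $\exp$. The least $k$ with $\exp_k(1)\ge N$ is denoted by $\log^*N$.

**Assumptions (R):**

**(R1)** $g_j=\psi(v_j)$ and $v_j=x_j^\top\theta$, where $x_1,\dots,x_n\in\mathbf R^D$ are known and $\theta\in\mathbf R^D$ is unknown.

**(R2)** The known function $\psi:\mathbf R\to(0,\infty)$ is nondecreasing and twice continuously differentiable. The ratio $\psi''/(1+\psi')$ is bounded, and $\psi''$ changes sign finitely many times.

**(R3)** For a known constant $B\ge1$,

$$\frac1n\sum_{j=1}^n\left(v_j^2+\mathbb E\lambda_j^2\right)\le B.$$

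Everything except $\psi$ and $B$ may depend on $n$. Condition (R2) covers $e^v$, $\log(1+e^v)$ and the logistic function. In the log-linear model with non-random $\lambda$, condition (R3) reads $\int(u^2+\log^2u)\,dG_n(u)\le B$, so it restricts only the distribution being estimated.

**Theorem 1.** *For every $\varepsilon>0$ there are an integer $k=k(\varepsilon,B,\psi)$ and an estimator $\widehat H$ such that, whenever assumptions (R) hold,*

$$\mathbb E\,\Pi(\widehat H,H_n)\le\varepsilon+\frac{\exp_k(1+D/N)}{\sqrt N}+k\rho_n\frac{N+D}{n}. \tag{3}$$

*Suppose further that*

$$N\to\infty,\qquad D=O(N\log^*N), \tag{4}$$

*and that either $\lambda$ is non-random or $N+D=o(n)$. Then there is an estimator $\widehat H_n$ with $\mathbb E\,\Pi(\widehat H_n,H_n)\to0$, uniformly over the designs and parameters satisfying (R). In particular, for non-random $\lambda$, it is consistent for $G$ whenever $G$ exists.*

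The estimator imitates finitely many steps of a fitting algorithm applied to the unobserved vector $g$. The iterates need not be consistently estimable. We estimate them with small bias and control the dependence between cells, so that the noise cancels in the final average. The constants are enormous, and the construction is not meant for practical use.

For the identity link and bounded frequencies, a simpler argument gives the exact threshold.

**Theorem 2.** *Let $B\ge2$, $D\le n$ and $N\to\infty$. Consider non-random frequencies $\lambda_j=x_j^\top\theta\in[0,B]$. An estimator $\widehat G_n$ with $\mathbb E\,\Pi(\widehat G_n,G_n)\to0$, uniformly over all designs and all such $\theta$, exists if and only if*

$$\limsup_{n\to\infty}\frac{\log D}{\log N}\le1 .$$

The proof of necessity also applies under (R) with $\psi=\exp$ and $B\ge5$. Hence $\log^*N$ in (4) cannot be replaced by a positive power of $N$. We do not determine the best possible factor in (4).

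**Remark.** Theorem 1 depends on the linearity of the predictor, and not just on the number of parameters. Consider an $m\times m$ table with $\log\lambda_{ab}=\mu+\alpha_a\beta_b$. This model has $2m+1$ parameters. It contains $\lambda\equiv1$, and also $\lambda_{ab}=1+u_au'_b/2$ for any signs $u_a,u'_b$. The structural distributions in the two cases are at distance $1/2$.

Take $N=m$ and choose the signs independently and uniformly at random. We apply the usual second moment argument for spiked models (cf. Perry, Wein, Bandeira, and Moitra 2018). If $Y,Y'$ are independent sums of $m$ random signs, the likelihood ratio with respect to $\lambda\equiv1$ has second moment

$$\mathbb Ee^{\tau YY'/4}\le\mathbb Ee^{\tau^2mY^2/32}\le(1-\tau^2m^2/16)^{-1/2}=\sqrt{16/15}.$$

The mixture is therefore contiguous to the model $\lambda\equiv1$. No uniformly consistent estimator exists, although $D=2N+1$.

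**Examples:**

(a) *Grouping and contingency tables.* If $x_j$ indicates which of $D$ groups contains cell $j$, condition (4) allows almost all groups to contain no observations. Theorem 1 equally covers overlapping groupings, interactions, continuous covariates, and tables from which an arbitrary known set of structural zeros has been removed.

(b) *Entropy in an exponential family.* Let $\mathbf y\sim Multinomial_n(N,\mathbf p)$, where $\lambda=n\mathbf p$ satisfies (R) with $\psi=\exp$. Draw $N'\sim Poisson(N/2)$ and keep $N'$ randomly chosen observations. Except on an event of probability at most $2/N$, this produces scheme (1) with rate $N/(2n)$. We have

$$-\sum_{j=1}^np_j\log p_j=\log n-\int u\log u\,dG_n(u).$$

The integral is weakly continuous on the compact set of distributions with second moment at most $B$, and our estimator takes values in that set. Thus, under (4), the entropy can be estimated with additive error tending to zero in probability.

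(c) *Negative binomial regression.* Let $\lambda_j\sim Gamma(g_j,\nu)$, with mean $g_j$ and a fixed unknown shape $\nu$. Assume (R), $n^{-1}\sum_j g_j^4\le B$ and $H_n\overset{\mathcal W}{\to}H$. Then $G=\int Gamma(a,\nu)\,H(da)$. It can be estimated consistently if (4) holds and

$$\tau\to0,\qquad\tau^2n\to\infty,\qquad D=o(n).$$

Indeed, replace $\widehat H_n$ by a nearest distribution with fourth moment at most $B$. Then $\int a^2d\widehat H_n\to\int a^2dH$ in probability, and the limit is positive by (R2) and (R3). The statistic $(n\tau^2)^{-1}\sum_j y_j(y_j-1)$ has mean $(1+1/\nu)\int a^2dH_n$ and variance $O(1/(n\tau^2))$. This gives a consistent $\hat\nu$, and hence the consistent estimator $\int Gamma(a,\hat\nu)\,\widehat H_n(da)$. By comparison, fitting each group separately, as in Example (b) of Radavičius (2020), uses the condition $\tau^2n_\ell\to\infty$ on every group size $n_\ell$.

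## 3. Proofs

Fix $\delta\in(0,1)$, to be chosen later, and set

$$r:=1+\frac DN,\qquad h:=\frac{\tau r}{\delta}=\frac{N+D}{\delta n}.$$

Note that $h\ge\tau$. Let $P$ be the orthogonal projector onto the column space of the design, and let $S:=\{j:P_{jj}\le h\}$. Since $\operatorname{tr}P\le D$, at most $\delta n$ cells lie outside $S$. The principal submatrix $A:=P_{SS}$ satisfies $\|A\|_{op}\le1$, and its rows and columns have Euclidean norm at most $\sqrt h$.

Unless stated otherwise, vectors of cell values are now indexed by $S$, and scalar functions act on them coordinatewise. We write $|u|$ for the Euclidean norm and put $\|u\|:=|u|/\sqrt n$. The symbols $\mathbb E_s$ and $\operatorname{Var}_s$ refer to $\mathbf y\sim Poisson(s\lambda)$ with $\lambda$ held fixed.

For an $S\times S$ matrix define the norm

$$[M]:=\max\Big\{h\|M\|_{op},\ \sqrt h\max_i|M_{i\cdot}|,\ \sqrt h\max_j|M_{\cdot j}|\Big\}.$$

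For a statistic $T:\mathbf Z_+^S\to\mathbf R^S$, let $\nabla T(\mathbf y)$ be the matrix with columns $T(\mathbf y+e_j)-T(\mathbf y)$, and put

$$C(T):=\sup_{\mathbf y}\,[\nabla T(\mathbf y)].$$

If $C(T)<\infty$, then $T$ grows at most linearly and has all moments.

We use two classical facts. The first is the Poincaré inequality (Last and Penrose 2017, Chapter 18): for square integrable $F$,

$$\operatorname{Var}_sF\le\sum_js\lambda_j\,\mathbb E_s\big(F(\mathbf y+e_j)-F(\mathbf y)\big)^2. \tag{5}$$

The second is Stein's theorem (Stein 1970, Chapter III; Cowling 1983): for $2\le p<\infty$, a symmetric Markov semigroup $U_t$ extends to an analytic family of contractions of complex $L^p$ in the sector $|\arg t|<\pi/p$.

**Lemma 1.** *We have $[A]\le h$ and $C(AT)\le C(T)$. If $0<s\le h$, then*

$$\frac1n\sum_{i\in S}\operatorname{Var}_sT_i\le C(T)^2\|\lambda\|,\qquad\operatorname{Var}_s\Big(\frac1n\sum_{i\in S}T_i\Big)\le\frac{C(T)^2\|\lambda\|}{\sqrt N}. \tag{6}$$

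*Proof.* The bound on $[A]$ is immediate. Multiplication by $A$ on the left increases neither the operator norm nor the column norms of $M$. Each row of $AM$ has norm at most $\sqrt h\|M\|_{op}$. Hence $[AM]\le[M]$.

Write $C=C(T)$. By (5) and the column bound, $\sum_i\operatorname{Var}_sT_i\le(s/h)C^2\sum_j\lambda_j$. This gives the first inequality in (6).

For the second, let $d_j:=n^{-1}\sum_i(\nabla T(\mathbf y))_{ij}$. The operator bound gives $\sum_j d_j^2\le C^2/(nh^2)$, and the column bound gives $\max_j d_j^2\le C^2/(nh)$. Therefore

$$\sum_js\lambda_jd_j^2\le s|\lambda|\Big(\sum_jd_j^4\Big)^{1/2}\le\frac sh\cdot\frac{C^2\|\lambda\|}{\sqrt{nh}}.$$

Now use (5) and $nh\ge N$. □

**Lemma 2.** *For every integer $K\ge3$ there are finitely many points $t_l\in(0,1/K)$ and real weights $\omega_l$, with $\sum_l\omega_l=1$ and $\sum_l|\omega_l|\le\exp_3(K)$, such that*

$$\Big|\sum_l\omega_l\Phi(t_l)-\Phi(K)\Big|\le\frac{\sup|\Phi|}{3^KK}$$

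*for every bounded analytic function $\Phi$ on the sector $\Sigma_K:=\{t\ne0:|\arg t|<\pi/K\}$.*

*Proof.* Put $x:=K^K\ge27$. The map

$$z=\frac{1-(Kt)^{K/2}}{1+(Kt)^{K/2}}$$

takes $\Sigma_K$ conformally onto the unit disc and $(0,1/K)$ onto $(0,1)$. It takes $K$ to a real point $z_*$ with $|z_*|\le1-1/x$.

Let $t_l$ correspond to $z_l:=l/(4x^3)$, $l=1,\dots,x^2$. Let $\omega_l$ be the values at $z_*$ of the Lagrange basis polynomials for these nodes. They sum to one. Hermite's remainder formula, on circles of radius tending to one, bounds the interpolation error by $\sup|\Phi|$ times

$$x\left(\frac{1-3/(4x)}{1-1/(4x)}\right)^{x^2}\le xe^{-x/2}\le x^{-2}\le\frac1{3^KK}.$$

Since $|z_*-z_l|\le1$ and distinct nodes are at least $1/(4x^3)$ apart,

$$\sum_l|\omega_l|\le(4x^3)^{x^2}\le e^{x^3}\le\exp_3(K).\qquad\square$$

For $f\in C^2(\mathbf R)$, put $\langle f\rangle:=\max\{\|f'\|_\infty,\|f''\|_\infty,\int|f''|\}$.

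Extrapolation from feasible experiments to an infeasible one is an old idea (Good and Toulmin 1956; Cook and Stefanski 1994). In the next lemma we extrapolate in the *overlap* of $K$ subsamples, keeping the law of each subsample fixed.

**Lemma 3.** *Let $\langle f\rangle<\infty$, $C(T)<\infty$, and let $K\ge3$ be an integer. There is a statistic $R_{f,K}T$ such that, for all $s>0$, all $\lambda$ and all $i\in S$,*

$$\big|\mathbb E_{2s}(R_{f,K}T)_i-f(\mathbb E_sT_i)\big|\le3\langle f\rangle\sqrt{\frac{\operatorname{Var}_sT_i}{K}}. \tag{7}$$

*Moreover,*

$$C(R_{f,K}T)\le\exp_3(K)\,\langle f\rangle\big(C(T)+C(T)^2\big). \tag{8}$$

*Proof.* **Construction.** Regard $\mathbf y$ as a collection of items, with $y_j$ of them in cell $j$. For $0<t<1/K$, give each item independently a label $J\subset\{1,\dots,K\}$ as follows.

- With probability $1/2$ the item is *old*. Its label then contains each $\ell$ independently with probability $e^{-t}$.
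- For each $\ell$, with probability $(1-e^{-t})/2$ the item is *new* and $J=\{\ell\}$.
- With the remaining probability, which is nonnegative, $J=\emptyset$.

Let $\mathbf y^\ell$ count the items whose label contains $\ell$. With $t_l,\omega_l$ from Lemma 2, define

$$\bar T:=\frac1K\sum_{\ell=1}^KT(\mathbf y^\ell),\qquad R_{f,K}T(\mathbf y):=\sum_l\omega_l\,\mathbb E^{(t_l)}\big[f(\bar T)\mid\mathbf y\big],$$

where $\mathbb E^{(t)}$ averages over the labels drawn with parameter $t$.

**Bias.** Let $\mathbf y\sim Poisson(2s\lambda)$. The counts $\mathbf y^0$ of old items then have law $Poisson(s\lambda)$. Given $\mathbf y^0$, the vectors $\mathbf y^1,\dots,\mathbf y^K$ are independent. Each is obtained by keeping old items with probability $e^{-t}$ and adding $Poisson((1-e^{-t})s\lambda)$ new ones.

This transition is the immigration–death semigroup $U_t$. It is symmetric with respect to $Poisson(s\lambda)$, and its Dirichlet form is the right side of (5). The description through $U_t$ defines a joint law of $\mathbf y^1,\dots,\mathbf y^K$ for *every* $t>0$, although the labels realize it only for small $t$.

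Fix $i$ and put $w:=\mathbb E_sT_i$, $\xi:=T_i-w$, $\sigma^2:=\mathbb E_s\xi^2$ and $\bar\xi:=\bar T_i-w$. Under the joint law just described, let

$$\Phi(t):=\mathbb Ef(w+\bar\xi)-f(w),\qquad t>0.$$

The left side of (7) equals $|\sum_l\omega_l\Phi(t_l)|$. For $\ell\ne\ell'$, the covariance of $\xi(\mathbf y^\ell)$ and $\xi(\mathbf y^{\ell'})$ is $\mathbb E_s(U_t\xi)^2$, which is at most $e^{-2t}\sigma^2$ by (5). Hence

$$|\Phi(K)|\le\langle f\rangle\sigma\,(K^{-1}+e^{-2K})^{1/2}\le2\langle f\rangle\sigma/\sqrt K. \tag{9}$$

We next continue $\Phi$ to $\Sigma_K$. For real $a$, set $\zeta:=e^{\mathrm ia\xi/K}-1$. By conditional independence,

$$\chi_t(a):=\mathbb Ee^{\mathrm ia\bar\xi}=\mathbb E_s(1+U_t\zeta)^K=1+K\,\mathbb E_s\zeta+\sum_{p=2}^K\binom Kp\mathbb E_s(U_t\zeta)^p .$$

By Stein's theorem, the right side is analytic in $t\in\Sigma_K$, and $|\mathbb E_s(U_t\zeta)^p|\le\mathbb E_s|\zeta|^p$ there. Since $\mathbb E_s\xi=0$ and $|\zeta|\le\min(2,|a\xi|)$, we have

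$$|\mathbb E_s\zeta|\le2\min(1,a^2\sigma^2),\qquad\mathbb E_s|\zeta|^p\le2^p\min(1,a^2\sigma^2),\quad p\ge2.$$

Consequently,

$$|1-\chi_t(a)|\le3^K\min(1,a^2\sigma^2),\qquad t\in\Sigma_K. \tag{10}$$

The function $f(x)-\frac12\int f''(u)(|x-u|-|w-u|)\,du$ is affine in $x$, and $|x|=\pi^{-1}\int(1-\cos ax)a^{-2}da$. As $\mathbb E\bar\xi=0$, Fubini's theorem gives, for $t>0$,

$$\Phi(t)=\frac1{2\pi}\iint f''(u)\,e^{\mathrm ia(w-u)}\,\frac{1-\chi_t(a)}{a^2}\,da\,du .$$

Here the imaginary part of the integrand is odd in $a$ and integrates to zero. By (10) and $\int\min(1,a^2\sigma^2)a^{-2}da=4\sigma$, this formula defines an analytic function on $\Sigma_K$ bounded by $3^K\langle f\rangle\sigma$. Lemma 2 and (9) now give

$$\Big|\sum_l\omega_l\Phi(t_l)\Big|\le\langle f\rangle\sigma\Big(\frac2{\sqrt K}+\frac1K\Big),$$

which proves (7).

**Increments.** Fix $t$, $\mathbf y$ and the labels of its items, and draw one more label $J$. Adding an item with this label to cell $j$ changes $\bar T$ by the $j$th column of

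$$M:=\frac1K\sum_{\ell\in J}\nabla T(\mathbf y^\ell),\qquad[M]\le C(T).$$

It changes $f(\bar T)$ by the $j$th column of $M'$, where $M'_{ij}:=f(\bar T_i+M_{ij})-f(\bar T_i)$. The bound $|M'_{ij}|\le\langle f\rangle|M_{ij}|$ controls the rows and columns of $M'$. For its operator norm, write

$$M'=\operatorname{diag}(f'(\bar T))\,M+W,\qquad|W_{ij}|\le\langle f\rangle M_{ij}^2 .$$

All absolute row and column sums of $W$ are at most $\langle f\rangle C(T)^2/h$. By Schur's test, so is $\|W\|_{op}$. Thus $[M']\le\langle f\rangle(C(T)+C(T)^2)$. Averaging over all labels and summing with the weights $\omega_l$ proves (8). □

We now specify the algorithm to be imitated. It is a ridge-regularized form of the GLM-tron iteration (Kakade, Kalai, Kanade, and Shamir 2011), with $\psi$ replaced by its Yosida approximation. For $\alpha\in(0,1)$, put

$$\psi_\alpha:=\psi\circ(\mathrm{id}+\alpha\psi)^{-1},\qquad\gamma:=\frac{\alpha}{1+\alpha^2},$$

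and define

$$w^0:=0,\qquad w^{m+1}:=(1-\alpha\gamma)w^m-\gamma A\psi_\alpha(w^m)+\gamma Ag. \tag{11}$$

**Lemma 4.** *Assume (R), and let $\varphi\in C_c^\infty(\mathbf R)$. Then $0\le\psi_\alpha'\le1/\alpha$, and $\langle\psi_\alpha\rangle$ and $\langle\varphi\circ\psi_\alpha\rangle$ are finite. There are $\alpha$ and $L$, depending only on $\varphi,\delta,B,\psi$, such that*

$$\frac1n\sum_{j\in S}\big|\varphi(\psi_\alpha(w_j^L))-\varphi(g_j)\big|\le\delta. \tag{12}$$

*Proof.* The map $\mathrm{id}+\alpha\psi$ is a $C^2$ diffeomorphism of $\mathbf R$. At corresponding points,

$$\psi_\alpha'=\frac{\psi'}{1+\alpha\psi'},\qquad\psi_\alpha''=\frac{\psi''}{(1+\alpha\psi')^3}.$$

By (R2), $\psi_\alpha''$ is bounded. It is integrable because $\psi_\alpha'$ is bounded and monotone on each of finitely many intervals covering $\mathbf R$. The claim for $\varphi\circ\psi_\alpha$ follows from the chain rule and the bound $\int|\varphi''(\psi_\alpha)|(\psi_\alpha')^2\le\alpha^{-1}\int|\varphi''|$.

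Take a matrix whose columns form an orthonormal basis of the range of $P$, and let $X$ consist of its rows in $S$. Then $A=XX^\top$ and $\|X\|_{op}\le1$. Also $v=X\beta$ on $S$, where $|\beta|^2=\sum_{j=1}^nv_j^2$. The sequence (11) is $w^m=X\beta^m$, where the $\beta^m$ are the iterates from zero of

$$b\mapsto(1-\alpha\gamma)b-\gamma X^\top\big(\psi_\alpha(Xb)-g\big).$$

The Jacobian of this map is symmetric, with spectrum in $[0,1-\alpha\gamma]$. So the map has a fixed point $\beta^*$, with $|\beta^*|\le|\beta^1|/(\alpha\gamma)$. It follows that

$$\|w^m-X\beta^*\|\le(1-\alpha\gamma)^m\,\frac{\sqrt B+\psi_\alpha(0)}{\alpha}. \tag{13}$$

Set $g^*:=\psi_\alpha(X\beta^*)$ and $v^*:=X\beta^*-\alpha g^*$, so that $g^*=\psi(v^*)$. The fixed point equation is $X^\top(g^*-g)=-\alpha\beta^*$. It yields

$$\begin{aligned}\sum_{j\in S}(g_j^*-g_j)(v_j^*-v_j)&=-\alpha\beta^{*\top}(\beta^*-\beta)-\alpha g^{*\top}(g^*-g)\\&\le\frac\alpha4\big(|\beta|^2+|g|^2\big)\le\frac{\alpha Bn}4 .\end{aligned} \tag{14}$$

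Every term on the left is nonnegative, since $\psi$ is nondecreasing.

Choose $\kappa>0$ with $\kappa(\|\varphi'\|_\infty+4\|\varphi\|_\infty)\le\delta/2$. At most $\kappa n$ cells have $|v_j|>\sqrt{B/\kappa}$. For the other cells, uniform continuity of $\psi$ on compact intervals gives $\kappa'=\kappa'(\kappa,B,\psi)>0$ such that $|g_j^*-g_j|>\kappa$ implies $|v_j^*-v_j|>\kappa'$. By (14), there are at most $\alpha Bn/(4\kappa\kappa')$ such cells.

Choose $\alpha$ so that this number is at most $\kappa n$. Then

$$\frac1n\sum_{j\in S}|\varphi(g_j^*)-\varphi(g_j)|\le\frac\delta2.$$

Finally, $\varphi\circ\psi_\alpha$ is Lipschitz, so (13) gives (12) for a sufficiently large $L$. □

**Lemma 5.** *For $\varphi\in C_c^\infty(\mathbf R)$ and $\eta>0$, there are $k=k(\varphi,\eta,B,\psi)$ and a statistic $Z$ such that, under (R),*

$$\mathbb E\Big(Z-\int\varphi\,dH_n\Big)^2\le\eta+\frac{\exp_k(r)}{\sqrt N}+k\rho_n\frac{N+D}n .$$

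*Proof.* Choose $\delta$ with $\delta(1+\|\varphi\|_\infty)\le\sqrt\eta/4$. Take $\alpha$ and $L$ from Lemma 4, and put $f:=\varphi\circ\psi_\alpha$. Let $s_m:=2^{m-L-1}\tau$ for $0\le m\le L+1$, and let $\kappa>0$ be a constant to be chosen below.

Start from $T^0:=0$. With $K_m:=3+\lceil C(T^m)^2/\kappa^2\rceil$, define for $m<L$

$$T^{m+1}(\mathbf y):=(1-\alpha\gamma)R_{\mathrm{id},K_m}T^m(\mathbf y)-\gamma A\,R_{\psi_\alpha,K_m}T^m(\mathbf y)+\frac{\gamma}{s_{m+1}}A\mathbf y .$$

Finally, set

$$T^{L+1}:=R_{f,K_L}T^L,\qquad Z:=\frac1n\sum_{j\in S}T_j^{L+1}(\mathbf y).$$

The statistic $T^m$ is intended for data at rate $s_m$, and $s_{L+1}=\tau$ is the rate actually observed. Only known quantities enter the construction.

**Bias.** By (6) and (7), each application of $R$ has a conditional bias vector of norm at most $3\kappa\|\lambda\|^{1/2}\max\{1,\langle\psi_\alpha\rangle,\langle f\rangle\}$. Since $\mathbb E\|\lambda\|\le\sqrt B$, the root mean square of this norm is at most $c_0\kappa$, where

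$$c_0:=3B^{1/4}\max\{1,\langle\psi_\alpha\rangle,\langle f\rangle\}.$$

Independence of the $\lambda_j$ gives

$$\mathbb E\|A(\lambda-g)\|^2=\frac1n\sum_{j\in S}|A_{\cdot j}|^2\operatorname{Var}\lambda_j\le h\rho_n .$$

Let $b_m^2:=\mathbb E\|\mathbb E_{s_m}T^m-w^m\|^2$, where the outer expectation is over $\lambda$. Compare the definition of $T^{m+1}$ with (11), using $\gamma\le1$ and $\gamma\|\psi_\alpha'\|_\infty\le1$. We obtain $b_0=0$ and

$$b_{m+1}\le2b_m+2c_0\kappa+\sqrt{h\rho_n}.$$

Hence $b_L\le2^L(2c_0\kappa+\sqrt{h\rho_n})$. Adding the error of the last step, the error (12) and the contribution of the cells outside $S$, we get

$$\Big(\mathbb E\Big(\mathbb E_\tau Z-\int\varphi\,dH_n\Big)^2\Big)^{1/2}\le c_0\kappa+\langle f\rangle b_L+\delta+\delta\|\varphi\|_\infty .$$

Choose $\kappa$ so that $c_0\kappa(1+2^{L+1}\langle f\rangle)\le\sqrt\eta/4$. Then

$$\mathbb E\Big(\mathbb E_\tau Z-\int\varphi\,dH_n\Big)^2\le\eta+c\rho_n\frac{N+D}n. \tag{15}$$

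Here and below, $c$ depends only on $\varphi,\eta,B,\psi$.

**Variance.** Put $C_m:=C(T^m)$. Since $h/s_{m+1}\le2^Lr/\delta$, Lemma 1 and (8) give

$$C_{m+1}\le c\exp_3\!\big(4+C_m^2/\kappa^2\big)(C_m+C_m^2)+cr,\qquad0\le m\le L.$$

As $r\ge1$, this implies $\max(C_{m+1},r)\le\exp_{k_0}(\max(C_m,r))$ for some $k_0=k_0(\varphi,\eta,B,\psi)$. Therefore $C_{L+1}\le\exp_{k_0(L+1)}(r)$. By (6),

$$\mathbb E\operatorname{Var}_\tau Z\le C_{L+1}^2\sqrt{B/N}.$$

Adding this to (15) and taking $k$ large enough proves the lemma. □

**Proof of Theorem 1.** Let $\mathcal G$ be the set of distributions on $[0,\infty)$ with second moment at most $B$. It is weakly compact and contains $H_n$. The pairs in $\mathcal G$ at distance at least $\varepsilon/2$ form a compact set, and each pair is separated by some function in $C_c^\infty(\mathbf R)$. Hence there are $\varphi_1,\dots,\varphi_q\in C_c^\infty(\mathbf R)$ and $a>0$, depending only on $\varepsilon$ and $B$, such that on $\mathcal G$

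$$\max_i\Big|\int\varphi_i\,d(H-H')\Big|\le2a\quad\Longrightarrow\quad\Pi(H,H')<\varepsilon/2 .$$

Take $Z_i$ from Lemma 5 with $\varphi=\varphi_i$ and $\eta=\varepsilon a^2/(2q)$. Let $\widehat H$ minimize $\max_i|Z_i-\int\varphi_i\,dH|$ over $H\in\mathcal G$. Since $\Pi\le1$,

$$\mathbb E\,\Pi(\widehat H,H_n)\le\frac\varepsilon2+\frac1{a^2}\sum_{i=1}^q\mathbb E\Big(Z_i-\int\varphi_i\,dH_n\Big)^2 .$$

This gives (3) after enlarging $k$.

Now assume (4) and put $\ell:=\log^*N$. For fixed $k$ and large $N$ we have $r\le\exp_{\ell-k-2}(1)$, because $r=O(\ell)$. Hence

$$\exp_k(r)\le\exp_{\ell-2}(1)<\log N.$$

Also $\rho_n\le B$, and $\rho_n=0$ for non-random $\lambda$. So, for each fixed $\varepsilon$, the last two terms of (3) tend to zero uniformly. It remains to let $\varepsilon=\varepsilon_n\to0$ sufficiently slowly. □

**Proof of Theorem 2.** *Sufficiency.* Fix $\delta$ and an integer $p\ge1$. Split the counts in all $n$ cells at random into independent vectors $\mathbf y^1,\dots,\mathbf y^p$ with law $Poisson(\tau\lambda/p)$. Since $P\lambda=\lambda$, the statistic

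$$Z_p:=\frac1n\sum_{j\in S}\prod_{\ell=1}^p\frac p\tau(P\mathbf y^\ell)_j$$

has mean within $\delta B^p$ of $\int u^p\,dG_n$.

Let $\Gamma$ be the covariance matrix of $(p/\tau)P\mathbf y^1$, restricted to $S$. Then $0\preceq\Gamma\preceq(pB/\tau)A$, so $\Gamma_{jj}\le pBr/\delta$. Schur's inequality for entrywise products of positive semidefinite matrices gives

$$\|\Gamma^{\circ q}\|_{op}\le\frac{pB}\tau\Big(\frac{pBr}\delta\Big)^{q-1}.$$

Therefore

$$\operatorname{Var}Z_p=\frac1{n^2}\sum_{q=1}^p\binom pq(\lambda^{p-q})^\top\Gamma^{\circ q}\lambda^{p-q}\le c(p,B,\delta)\,\frac{r^{p-1}}N .$$

This tends to zero because $r=N^{o(1)}$. As $\delta$ is arbitrary, every moment of $G_n$ has a uniformly consistent estimator. Moments separate distributions on $[0,B]$, so the minimum distance construction in the proof of Theorem 1 applies.

*Necessity.* We use the standard moment matching argument (cf. Wu and Yang 2016). Suppose that $D\ge N^{1+a}$ along a subsequence, for some $a>0$. Fix $p$ such that $D(N/D)^{p+1}\to0$ along it. Take distinct distributions $F_0,F_1$ on $[1,2]$ with the same first $p$ moments.

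Divide the cells into $D$ groups whose sizes differ by at most one, and use the group indicators as the design. Draw the common values of $\lambda$ in the groups independently, either all from $F_0$ or all from $F_1$. Then $G_n$ converges in probability to $F_0$ or $F_1$, respectively.

The group totals are sufficient and independent. Each is mixed Poisson with an exposure $b\le2N/D$. Expanding its probabilities in powers of $b$ shows that its two possible laws are at total variation distance at most $\sum_{q>p}(4b)^q/q!$. The two laws of the whole sample are thus at distance $O(D(N/D)^{p+1})\to0$. This rules out a uniformly consistent estimator. □
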